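\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[text={6in,9in},centering]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nor}[1]{\|{#1}\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\bf\LARGE Synchronization and Saturation:\\[1mm] The Fluctuations of a Noisy Learning Network\\[1mm] to Within a Factor of Two}
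\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Redundant learning circuits can suppress noise by synchronizing. For circuits with saturating gradient dynamics, Bouvrie and Slotine bounded the remaining fluctuations by the extreme nonzero eigenvalues of the network Laplacian. Their upper and lower bounds can be arbitrarily far apart, as can the refinements that use the whole spectrum. We determine the steady-state fluctuations to within a factor of two on every undirected network, at every coupling strength and noise level. The estimate holds for the entire covariance matrix, which we compare with that of a linear network whose gains solve a deterministic fixed-point equation. No constant below $4/\pi$ can replace the factor two, and the comparison becomes exact as a computable parameter tends to zero. We deduce two-sided estimates for the learning error, the variance of the fluctuations and the rate of convergence. We also obtain noise laws that spectral bounds miss: on a long ring, the mean square fluctuation of a circuit grows as the power $8/3$ of the noise amplitude.
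\end{abstract}

\section{Introduction}
A nervous system has to learn with components that are noisy and that saturate. One remedy for noise is to run several copies of a circuit and average their outputs. With nonlinear circuits this works well only if the copies stay close together, which gives synchronization a functional role~\citep{TSP}. \citet{BS} made the idea quantitative for a network of saturating gradient learners. Their main theorem bounds the mean square distance of the circuits from their center of mass, from above and below.

Those bounds nearly coincide for strong all-to-all coupling. For weak coupling, or on a large ring, the lower bound is negative and the upper bound can be too large by any factor. Part of the loss comes from using only two eigenvalues. The rest comes from saturation: the slope of the nonlinearity has infimum zero, so an upper bound based on worst-case contraction gives the learning dynamics no credit for suppressing noise. In reality each circuit feels an average slope. That slope depends on how much the circuit fluctuates, which depends in turn on the slopes felt throughout the network.

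Closing this loop under a Gaussian assumption is an old heuristic, called statistical linearization~\citep{Caughey,RS}. We prove that for this model it is always correct to within a factor of two, even when the steady state is far from Gaussian. The constant does not depend on the size of the network, its degrees or weights, the data, or the noise. The main new step is a fourth-moment argument that extracts a restoring force of the right size from a potential with no uniform convexity.

Section~\ref{sec:setup} recalls the model and the available bounds, and Section~\ref{sec:results} states the new estimates. Section~\ref{sec:discussion} discusses related work and limitations. Section~\ref{sec:sims} compares the estimates with published simulations. All proofs are in Section~\ref{sec:proofs}.

\section{Saturated Learning on a Noisy Network}\label{sec:setup}
\subsection{Problem Setup}
Each of $n\ge2$ circuits estimates the regression slope $w^*=\scal{\bx}{\by}/\alpha$ of data $\bx,\by$, where $\alpha=\nor{\bx}^2>0$. The circuits are joined by a connected graph with symmetric weights $W_{ij}\ge0$. Its Laplacian $L=\diag(W\one)-W$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and we write $\lambda_-=\lambda_2$, $\lambda_+=\lambda_n$. The estimates obey
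\begin{equation}\label{eq:sde}
d\bw=-\bigl[\varphi\bigl(\alpha(\bw-w^*\one)\bigr)+L\bw\bigr]dt+\sigma\,d\mathbf B_t ,
\end{equation}
where $\mathbf B_t$ is a standard Wiener process in $\bbR^n$, $\sigma>0$, and $\varphi$ acts on each coordinate.

Bouvrie and Slotine take $\varphi=\tanh$. We allow any smooth $\varphi$ such that
\begin{equation}\label{eq:class}
\varphi(0)=0,\qquad \varphi'(x)=\int e^{-ux^2/2}\,\nu(du)
\end{equation}
for a probability measure $\nu$ on $(0,\infty)$. This includes $\tanh$. Indeed, the product formula for $\cosh$ gives $\tanh'(x)=\prod_{k\ge1}(1+x^2/c_k^2)^{-2}$ with $c_k=\pi(k-\frac12)$, so $\nu$ is the law of $\sum_k2\eta_k/c_k^2$ for independent Gamma$(2,1)$ variables $\eta_k$. It also includes $\arctan x$ and $x/\sqrt{1+x^2}$.

\subsection{The Steady State}
Put $X=\alpha(\bw-w^*\one)$ and
\begin{equation}\label{eq:scale}
T=\tfrac12\alpha^2\sigma^2,\qquad A=L/T,\qquad b=\alpha/T,\qquad V(x)=\int_0^x\varphi .
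\end{equation}
Then $X$ is a reversible diffusion with invariant density proportional to $e^{-U}$, where
\begin{equation}\label{eq:U}
U(x)=\tfrac12\scal{x}{Ax}+b\sum_iV(x_i).
\end{equation}
The function $V$ is even and convex and grows at least linearly. The invariant density is therefore even and log-concave, with all moments finite. Expectations without a time argument refer to this steady state, in which $\bw$ has mean $w^*\one$ and a covariance matrix that we call $\Sigma$. The fluctuations about the center of mass $\bar w=\frac1n\sum_iw_i$ are $\wt=P\bw$, with $P=I-\frac1n\one\one^\top$. Thus $\bbE\nor{\wt}^2=\tr(P\Sigma)$.

\subsection{What the Spectrum Alone Gives}
Theorem 3.1 of \citet{BS} states that, after transients,
\begin{equation}\label{eq:BS}
\frac{(n-1)\sigma^2}{2\lambda_+}\Bigl(1-\frac{\alpha}{\lambda_-}\Bigr)\le\bbE\nor{\wt}^2\le\frac{(n-1)\sigma^2}{2\lambda_-}.
\end{equation}
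Classical tools already improve on this. Applied to~\eqref{eq:U}, the Cram\'er--Rao inequality and the variance inequality of \citet{BL} give
\begin{equation}\label{eq:classical}
\frac{\sigma^2}{2}\sum_{k\ge2}\frac1{\lambda_k+\alpha}\le\bbE\nor{\wt}^2\le\frac{\sigma^2}{2}\sum_{k\ge2}\frac1{\lambda_k}.
\end{equation}
The right side is the exact value for linear consensus~\citep{YSL}. A covariance comparison of \citet[Section 3.3]{BK} shows in addition that $\Sigma$ is dominated by the covariance of the uncoupled system.

Even together, these bounds do not give the order of magnitude. Take $\varphi=\tanh$, $\alpha=1$ and a ring with unit weights, with $n\ge\sigma^2\gg1$. They place $\frac1n\bbE\nor{\wt}^2$ only between orders $\sigma^2$ and $\sigma^4$. We will see that the true order is $\sigma^{8/3}$.

\section{Determining Uncertainty in Learning}\label{sec:results}
\subsection{Preliminaries}
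We write $B\preceq B'$ when $B'-B$ is positive semidefinite. If $Z$ is a standard Gaussian, the mean slope of $\varphi$ under Gaussian input of variance $s$ is
\begin{equation}\label{eq:h}
h(s)=\bbE\,\varphi'(\sqrt s\,Z)=\int(1+us)^{-1/2}\,\nu(du).
\end{equation}

\begin{definition}[Effective gains]
The effective gains are the positive numbers $g_1,\dots,g_n$ satisfying
\begin{equation}\label{eq:gains}
g_i=\alpha\,h\bigl(\tfrac12\alpha^2\sigma^2R_{ii}\bigr),\qquad R=(L+D)^{-1},\qquad D=\diag(g_1,\dots,g_n).
\end{equation}
\end{definition}

Lemma~\ref{lem:fixed} shows that there is exactly one solution, and that each iteration of~\eqref{eq:gains} at least halves the largest error in $\log g_i$. Replacing the nonlinear term of circuit $i$ by $g_i(w_i-w^*)$ gives a linear network with covariance $\frac{\sigma^2}2R$. We will compare~\eqref{eq:sde} with this network through the quantities
\[
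\cF=\frac{\sigma^2}{2}\tr(PR),\qquad \cE=\frac{\sigma^2}{2n}\tr R,\qquad \cV=\frac{\sigma^4}{4}\tr\bigl[(PRP)^2\bigr].
\]
On a vertex-transitive graph, uniqueness forces $D=gI$, and only one scalar equation remains:
\begin{equation}\label{eq:scalar}
g=\alpha\,h\Bigl(\frac{\alpha^2\sigma^2}{2n}\sum_{k=1}^n\frac1{\lambda_k+g}\Bigr),\qquad
\cF=\frac{\sigma^2}{2}\sum_{k\ge2}\frac1{\lambda_k+g}.
\end{equation}

\subsection{Uncertainty Estimates}
Our main result places no restriction on $n$, the weights, $\alpha$ or $\sigma$.

\begin{theorem}[Fluctuations to within a factor of two]\label{thm:main}
Let $D_+=\diag(\min\{\sqrt\pi\,g_i,\alpha\})$. Then
\begin{equation}\label{eq:main}
\tfrac12D\;\preceq\;\tfrac{\sigma^2}{2}\Sigma^{-1}-L\;\preceq\;D_+ .
\end{equation}
In particular,
\begin{equation}\label{eq:maintrace}
\frac{\cF}{\sqrt\pi}\le\frac{\sigma^2}{2}\tr\bigl[P(L+D_+)^{-1}\bigr]\le\bbE\nor{\wt}^2\le\frac{\sigma^2}{2}\tr\bigl[P(L+\tfrac12D)^{-1}\bigr]\le2\cF .
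\end{equation}
For $\varphi=\tanh$, the constant in $\bbE\nor{\wt}^2\le2\cF$ cannot be replaced by any number below $4/\pi$.
\end{theorem}

Since $D$ is positive definite and $D_+\preceq\alpha I$, the inner bounds in~\eqref{eq:maintrace} imply~\eqref{eq:classical}, and they are strictly stronger than~\eqref{eq:BS} on both sides. The matrix inequality~\eqref{eq:main} gives the same accuracy for every linear readout, such as the disagreement $w_i-w_j$ of two circuits or the center of mass.

The factor of two disappears when the variance of each circuit in the linear network is insensitive to a common rescaling of the gains.

\begin{theorem}[Asymptotic exactness]\label{thm:exact}
Let $\delta=\max_i(RDR)_{ii}/R_{ii}\in(0,1]$. Then
\[
\bigl(1-\sqrt6\,\delta^{1/4}\bigr)D\;\preceq\;\tfrac{\sigma^2}{2}\Sigma^{-1}-L\;\preceq\;\bigl(1+3\delta^{1/2}\bigr)D .
\]
\end{theorem}

For the error of an individual circuit, the linear network errs in one direction only.

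\begin{theorem}[Distance to the noise-free solution]\label{thm:error}
For all $i,j$ we have $\Sigma_{ij}\ge\frac{\sigma^2}2R_{ij}$ and $\Sigma_{ii}\le\sigma^2R_{ii}$. Hence
\[
\cE\le\bbE\Bigl[\frac1n\sum_i(w_i-w^*)^2\Bigr]\le2\cE .
\]
\end{theorem}

The corresponding upper bound in \citet[Theorem 3.3]{BS} contains the unknown quantity $\bbE(\bar w-w^*)^2$. The lower bound stated there is at least $\sigma^2/n$, and it does not hold in general. For $\alpha=2$ and all-to-all weights $\kappa\ge2$, Equation~\eqref{eq:scalar} gives $g\to2$ as $\sigma\to0$, so $2\cE<\sigma^2/n$ for small $\sigma$.

The estimates become explicit on standard graphs. Below, $\asymp$ means equality up to absolute constant factors, and $\sim$ means that the ratio tends to one.

\begin{corollary}[Noise laws]\label{cor:laws}
Let $\varphi=\tanh$ and $\alpha=1$, and give every edge weight $\kappa$. Uniformly in $n$, $\kappa$ and $\sigma$,
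\begin{align*}
\text{all-to-all:}\quad&\tfrac1n\bbE\nor{\wt}^2\asymp\min\Bigl\{\frac{\sigma^2}{n\kappa},\ \sigma^2+\sigma^4\Bigr\},\\
\text{ring:}\quad&\tfrac1n\bbE\nor{\wt}^2\asymp\min\Bigl\{\frac{n\sigma^2}{\kappa},\ \frac{\sigma^2}{\kappa^{1/2}}+\frac{\sigma^{8/3}}{\kappa^{2/3}},\ \sigma^2+\sigma^4\Bigr\}.
\end{align*}
On the $\sqrt n\times\sqrt n$ torus with $\kappa=1$, take either the upper or the lower limit as $n\to\infty$, and then let $\sigma\to\infty$. Then
\[
\tfrac1n\bbE\nor{\wt}^2\sim\frac{\sigma^2\log\sigma}{8\pi},\qquad n\,\bbE(\bar w-w^*)^2\sim\frac{\sigma^3\sqrt{\log\sigma}}{8}.
\]
\end{corollary}

We turn last to concentration and transients. Let $\Psi_n$ be the least constant such that
\begin{equation}\label{eq:KLS}
\var f\le\Psi_n\,\bbE\scal{\nabla f}{\Sigma_\mu\nabla f}
\end{equation}
for every log-concave probability density $\mu$ on $\bbR^n$, with covariance $\Sigma_\mu$, and every locally Lipschitz $f\in L^2(\mu)$. \citet{Klartag} proved that $\Psi_n=O(\log n)$. The Kannan--Lov\'asz--Simonovits conjecture, $\sup_n\Psi_n<\infty$, is Theorem 1.1 of the recent preprint of \citet{BKL}, which builds on a criterion of Song and Zhang. Only the next theorem involves $\Psi_n$.

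\begin{theorem}[Variance of the fluctuations and rate of convergence]\label{thm:rate}
Let $\gamma$ be the spectral gap of the generator of~\eqref{eq:sde}, and let $\lambda_*$ be the smallest eigenvalue of $L+D$. Then
\[
\frac2\pi\cV\le\var\bigl(\nor{\wt}^2\bigr)\le16\Psi_n\cV,\qquad\frac{\lambda_*}{2\Psi_n}\le\gamma\le\lambda_* .
\]
For a deterministic initial state, put $\ell^2=\nor{\bw(0)-w^*\one}^2+2n\cE$ and $t_0=\ell/(\sigma\sqrt{2\gamma})$. For $t\ge t_0$ and every $f$ that is square integrable in the steady state,
\begin{equation}\label{eq:transient}
\bigl|\bbE f(\bw(t))-\bbE f(\bw)\bigr|\le e^{-\gamma(t-2t_0)}\sqrt{\var f(\bw)} .
\end{equation}
\end{theorem}

Taking $f=\nor{P\,\cdot\,}^2$ shows that~\eqref{eq:maintrace} holds from any initial state after transients of rate $\gamma$.

\section{Discussion}\label{sec:discussion}
Up to a factor of two, saturation acts as a leak of strength $g_i$ at circuit $i$. On a vertex-transitive network, modes with $\lambda_k\gg g$ are held in place by the coupling, and modes with $\lambda_k\ll g$ by learning. More noise lowers $g$. This is why the fluctuations can grow faster than $\sigma^2$, and why strong noise also slows convergence.

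\subsection{Relation to Earlier Work}
Later work on coupled noisy systems has treated regularization~\citep{BS2} and sufficient conditions for mean square synchronization~\citep{AS}. We know of no earlier estimate for~\eqref{eq:sde} whose two sides match uniformly in the network and the noise.

Equation~\eqref{eq:gains} is not new. Besides statistical linearization, it describes the Gaussian variational approximation to~\eqref{eq:U}~\citep{OA}. The accuracy of such approximations has been studied by simulation for large mechanical systems~\citep{Mic}, and rigorously for posteriors in the nearly Gaussian large-sample regime~\citep{KR}. Our contribution is a guarantee that needs no small parameter.

Several ingredients of the proof are borrowed. Writing a power of $1/\cosh$ as a Gaussian mixture is the P\'olya--Gamma representation~\citep{PSW}. Gaussian mixtures were used for geometric and covariance inequalities by \citet{ENT} and \citet{BK}; the latter is the closest earlier work in method. The contraction in Lemma~\ref{lem:fixed} follows the argument of \citet{CP} for Lewis weights. Our lower bound combines integration by parts with a correlation inequality, a strategy familiar from lattice field theory~\citep{BFS}. The exponent on the ring corresponds to the cube-root scaling of area-tilted random walks above a wall~\citep{HV}.

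\subsection{Extensions and Limitations}
The signs of the weights matter little. If $L$ is any positive semidefinite matrix, then~\eqref{eq:main} holds with $\pi$ in place of $\sqrt\pi$, as shown in Section~\ref{sec:mainproof}. Symmetry of $L$ is essential to our method, so directed networks are not covered. We also leave open the optimal upper constant, which lies between $4/\pi$ and $2$.

The rate $\gamma$ can be smaller or larger than the rate $2\lambda_-$ at which~\eqref{eq:BS} takes hold. A delay depending on the initial distance from $w^*$ is unavoidable for estimates as precise as ours. If $\varphi=\tanh$ and $\bw(0)=c\one$ with $c\to\infty$, then on any fixed time interval all circuits are saturated and $\wt$ follows linear consensus.

\section{Comparison with Simulations}\label{sec:sims}
\citet[Tables 1--5]{BS} simulated all-to-all networks with $\alpha=1$ and $\varphi=\tanh$. The table below sets their values of $\bbE[\frac1n\sum_i(w_i-w^*)^2]$ against the bounds of Theorem~\ref{thm:error}, evaluated approximately from~\eqref{eq:scalar}. We ran no new simulations, and the proofs do not use these numbers.

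\begin{center}
\begin{tabular}{c|c|c|c}
$(n,\kappa,\sigma)$ & Lower bound $\cE$ & Simulated & Upper bound $2\cE$\\ \hline\hline
$(20,5,10)$ & 11.4 & 12.249 & 22.9\\
$(20,1,5)$ & 1.8 & 1.933 & 3.7\\
$(20,1,10)$ & 14.7 & 14.761 & 29.4\\
$(100,1,10)$ & 1.4 & 1.449 & 2.8\\
$(100,5,10)$ & 0.9 & 1.496 & 1.8
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}
We work with the steady-state vector $X$, in the notation~\eqref{eq:scale}, and set
\[
C=\bbE[XX^\top],\qquad M=D/T,\qquad\Gamma=(A+M)^{-1}=TR,\qquad H=b\diag\bigl(h(C_{ii})\bigr).
\]
Equation~\eqref{eq:gains} then reads $M=b\diag(h(\Gamma_{ii}))$. We use three standard facts.
\begin{itemize}
\item[(F1)] Marginals and convolutions of log-concave densities are log-concave~\citep{BL}. An even log-concave probability density $p$ on $\bbR$ with variance $v$ satisfies $p(0)\le(2v)^{-1/2}$~\citep{Hensley}.
\item[(F2)] A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.
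\item[(F3)] (FKG inequality; see \citealp{KaRi}.) Let $p>0$ be a smooth probability density with respect to a product probability measure on $(0,\infty)^n$, with $\partial_k\partial_l\log p\ge0$ for $k\ne l$. Then two coordinatewise nondecreasing functions, one bounded and the other integrable, have nonnegative covariance under $p$.
\end{itemize}

We start with the properties of the mean slope.

\begin{lemma}\label{lem:h}
(a) If $r\ge1$ and $0<s'\le rs$, then $h(s')\ge r^{-1/2}h(s)$.

(b) The functions $sh(s)$ and $1/h(s)$ are concave on $(0,\infty)$.

(c) If $Y$ has an even log-concave density with variance $s$, then $\bbE\varphi'(Y)\le\sqrt\pi\,h(s)$ and $\bbE\varphi(Y)^2\le3s\,h(s)^2$.
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:h} and $1+us'\le r(1+us)$.

For (b), each function $s(1+us)^{-1/2}=u^{-1}[(1+us)^{1/2}-(1+us)^{-1/2}]$ is concave in $s$, so $sh(s)$ is concave. Next,
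\[
h'=-\tfrac12\int u(1+us)^{-3/2}\,\nu(du),\qquad h''=\tfrac34\int u^2(1+us)^{-5/2}\,\nu(du).
\]
Cauchy--Schwarz gives $3(h')^2\le hh''$. Hence $(1/h)''=(2(h')^2-hh'')/h^3\le0$.

For (c), let $p_u$ be the density of $Y+Z/\sqrt u$, with $Z$ an independent standard Gaussian. It is even and log-concave, with variance $s+1/u$. By (F1),
\[
\bbE e^{-uY^2/2}=\sqrt{2\pi/u}\;p_u(0)\le\sqrt\pi\,(1+us)^{-1/2}.
\]
Integrating against $\nu$ gives the first claim. For the second, write $\varphi=\int\varphi_u\,\nu(du)$ with $\varphi_u(x)=\int_0^xe^{-ut^2/2}dt$. Then $\bbE\varphi_u(Y)^2\le\min\{s,\pi/(2u)\}\le3s/(1+us)$, and Minkowski's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:fixed}
Equation~\eqref{eq:gains} has a unique positive solution.
\end{lemma}
\begin{proof}
Suppose that $r^{-1}D\preceq D'\preceq rD$ for positive diagonal matrices $D,D'$ and some $r\ge1$. Since $L\succeq0$, the same relation holds between $L+D$ and $L+D'$, and hence between their inverses. By Lemma~\ref{lem:h}(a), the corresponding right sides of~\eqref{eq:gains} are within a factor $\sqrt r$ of each other. The map is thus a $\frac12$-contraction in the complete metric $\max_i|\log(g_i/g_i')|$.
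\end{proof}

The steady state is an average over linear networks with random gains.

\begin{lemma}\label{lem:mix}
There are a probability measure $\rho$ on $(0,\infty)$ and a random vector $\omega\in(0,\infty)^n$, defined jointly with $X$, such that the following hold with $G=(A+\diag\omega)^{-1}$.

(a) Given $\omega$, the vector $X$ is centered Gaussian with covariance $G$.

(b) The law of $\omega$ has density proportional to $(\det G)^{1/2}$ with respect to $\rho^{\otimes n}$.

(c) $X_i\,\bbE[\omega_i\mid X,(\omega_j)_{j\ne i}]=b\varphi(X_i)$ almost surely.
\end{lemma}
\begin{proof}
By~\eqref{eq:class}, the derivative of $t\mapsto V(\sqrt{2t})$ is $\int_0^1\!\int e^{-ur^2t}\nu(du)\,dr$, which is completely monotone. Since $V(0)=0$, it follows that $e^{-bV(\sqrt{2t})}$ is the Laplace transform of a probability measure $\rho$ on $[0,\infty)$ \citep[Section XIII.4]{Feller}. That is,
\begin{equation}\label{eq:mix}
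e^{-bV(x)}=\int e^{-\omega x^2/2}\rho(d\omega).
\end{equation}
Letting $x\to\infty$ shows that $\rho(\{0\})=0$. Give $(X,\omega)$ the law proportional to
\[
\exp\bigl(-\tfrac12\scal{x}{(A+\diag\omega)x}\bigr)\,dx\,\rho^{\otimes n}(d\omega).
\]
By~\eqref{eq:mix}, $X$ has the correct marginal. Gaussian integration gives (a) and (b). Given $X$, the $\omega_i$ are independent, with laws proportional to $e^{-\omega X_i^2/2}\rho(d\omega)$. Differentiating~\eqref{eq:mix} at $x\neq0$ gives (c).
\end{proof}

Write $s_i=G_{ii}$. Conditioning on $\omega$ and using Gaussian integration by parts, we get
\begin{equation}\label{eq:cond}
C=\bbE G,\qquad\bbE\varphi'(X_i)=\bbE h(s_i),\qquad\bbE[\varphi(X_i)X_j]=\bbE[h(s_i)G_{ij}].
\end{equation}
Integration by parts against $e^{-U}$, which decays exponentially, gives
\begin{equation}\label{eq:ibp}
\bbE[\nabla U\,X^\top]=I,\qquad\bbE[\nabla U\,\nabla U^\top]=A+b\diag\bigl(\bbE\varphi'(X_i)\bigr).
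\end{equation}
By~\eqref{eq:cond}, the first of these identities says that
\begin{equation}\label{eq:SD}
(AC)_{ij}+b\,\bbE[h(s_i)G_{ij}]=I_{ij}.
\end{equation}

The next lemma is the key step.

\begin{lemma}\label{lem:key}
Suppose that $\bbE\varphi'(X_i)\le Kh(C_{ii})$ for all $i$. Let $\theta>0$ be such that
\[
c=\frac{(1+\theta)^2-K\theta^2}{\frac32+2\theta}\in(0,1].
\]
Then $C^{-1}-A\succeq c^2M$.
\end{lemma}
\begin{proof}
Fix $v\in\bbR^n$. Put $z=Gv$, $\bar z=\bbE z=Cv$, and
\[
S=\scal{\bar z}{(C^{-1}-A)\bar z}=\scal{v}{\bar z}-\scal{\bar z}{A\bar z}.
\]
Multiplying~\eqref{eq:SD} by $\bar z_iv_j$ and summing gives
\begin{equation}\label{eq:S1}
S=b\sum_i\bar z_i\,\bbE[h(s_i)z_i].
\end{equation}
Also $\scal vz=\scal z{Az}+\sum_i\omega_iz_i^2$. Taking expectations and applying Jensen's inequality to the convex function $\scal z{Az}$, we obtain
\begin{equation}\label{eq:S0}
S\ge\sum_i\bbE[\omega_iz_i^2].
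\end{equation}

We now eliminate $\omega_i$ from the $i$th term. The vector $y=Ge_i/s_i$ is the unique solution of
\[
y_i=1,\qquad(Ay)_j+\omega_jy_j=0\quad(j\ne i),
\]
and this system does not involve $\omega_i$. Therefore $\xi_i=z_i/s_i=\scal vy$ is a function of $(\omega_j)_{j\ne i}$ alone. Evaluate the mean of the nonnegative variable $\omega_iX_i^4\xi_i^2$ in two ways, by parts (a) and (c) of Lemma~\ref{lem:mix}:
\[
3\,\bbE[\omega_iz_i^2]=\bbE[\omega_iX_i^4\xi_i^2]=b\,\bbE[X_i^3\varphi(X_i)\xi_i^2].
\]
Since $\varphi'\ge0$, Gaussian integration by parts gives
\[
\bbE[X_i^3\varphi(X_i)\mid\omega]=s_i\,\bbE[2X_i\varphi(X_i)+X_i^2\varphi'(X_i)\mid\omega]\ge2s_i^2h(s_i).
\]
Hence $3\,\bbE[\omega_iz_i^2]\ge2b\,\bbE[h(s_i)z_i^2]$, and~\eqref{eq:S0} yields
\begin{equation}\label{eq:S2}
b\sum_i\bbE[h(s_i)z_i^2]\le\tfrac32S .
\end{equation}

Concavity of $1/h$ gives $\bbE[1/h(s_i)]\le1/h(C_{ii})$. So, by Cauchy--Schwarz,
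\[
(1+\theta)^2\bar z_i^2=\bigl(\bbE[z_i+\theta\bar z_i]\bigr)^2\le\frac{\bbE[h(s_i)(z_i+\theta\bar z_i)^2]}{h(C_{ii})}.
\]
Multiply by $bh(C_{ii})$, sum over $i$ and expand the square. The three resulting terms are controlled by~\eqref{eq:S2}, by~\eqref{eq:S1}, and by the hypothesis together with~\eqref{eq:cond}:
\[
(1+\theta)^2\scal{\bar z}{H\bar z}\le\tfrac32S+2\theta S+K\theta^2\scal{\bar z}{H\bar z}.
\]
As $\bar z=Cv$ ranges over all of $\bbR^n$, we conclude that $C^{-1}-A\succeq cH$.

It remains to compare $H$ with $M$. Let $r=\max\{1,\max_iC_{ii}/\Gamma_{ii}\}$. Lemma~\ref{lem:h}(a) gives $H\succeq r^{-1/2}M$. Since $cr^{-1/2}\le1$ and $A\succeq0$,
\[
C^{-1}\succeq A+cr^{-1/2}M\succeq cr^{-1/2}\,\Gamma^{-1}.
\]
Inverting and reading off the diagonal gives $r\le\sqrt r/c$. Thus $r^{-1/2}\ge c$, and $C^{-1}-A\succeq c^2M$.
\end{proof}

\subsection{Fluctuations and Error: Proof of Theorems~\ref{thm:main} and~\ref{thm:error}}\label{sec:mainproof}
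\noindent{\bf Upper Bound:}
By (F1) and Lemma~\ref{lem:h}(c),
\begin{equation}\label{eq:K}
\bbE\varphi'(X_i)\le\sqrt\pi\,h(C_{ii}).
\end{equation}
Since $\sqrt\pi<2$, Lemma~\ref{lem:key} applies with $K=2$ and $\theta=\frac13$. Then $c=\frac{28}{39}$ and $c^2>\frac12$, so
\begin{equation}\label{eq:upper}
C^{-1}-A\succeq\tfrac12M .
\end{equation}

\noindent{\bf Lower Bound:}
Fix $i$ and $j$. By (F2), $G$ is entrywise nonnegative. So is the matrix
\[
N_{kl}=G_{kl}-G_{ki}G_{il}/s_i ,
\]
because it is the inverse of $A+\diag\omega$ with row and column $i$ deleted, padded with zeros. Let $\widehat\bbE$ denote expectation under the law of $\omega$ reweighted by $s_i/C_{ii}$. This law has density $p\propto s_i(\det G)^{1/2}$ with respect to $\rho^{\otimes n}$. Writing $\partial_k=\partial/\partial\omega_k$ and using $\partial_kG=-Ge_ke_k^\top G$, we find
\[
\partial_k\partial_l\log p=\tfrac12G_{kl}^2+\frac{G_{ik}G_{il}}{s_i}(G_{kl}+N_{kl})\ge0,\qquad
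\partial_k\frac{G_{ij}}{s_i}=-\frac{G_{ik}N_{kj}}{s_i}\le0 .
\]
The bounded function $h(s_i)$ is nondecreasing in $\omega$, and $G_{ij}/s_i\ge0$ has $\widehat\bbE$-mean $C_{ij}/C_{ii}$. By (F3), and then by concavity of $sh(s)$,
\[
\bbE[h(s_i)G_{ij}]=C_{ii}\,\widehat\bbE\Bigl[h(s_i)\frac{G_{ij}}{s_i}\Bigr]\le\widehat\bbE[h(s_i)]\,C_{ij}=\frac{\bbE[s_ih(s_i)]}{C_{ii}}\,C_{ij}\le h(C_{ii})\,C_{ij}.
\]
With~\eqref{eq:SD}, this shows that $(A+H)C\ge I$ entrywise. By (F2), $C\ge(A+H)^{-1}$ entrywise.

Now let $r=\max\{1,\max_i\Gamma_{ii}/C_{ii}\}$. Lemma~\ref{lem:h}(a) gives $H\preceq\sqrt r\,M$, so
\[
C_{ii}\ge[(A+H)^{-1}]_{ii}\ge r^{-1/2}\,\Gamma_{ii}\qquad\text{for all }i.
\]
Hence $r\le\sqrt r$, which forces $r=1$ and $H\preceq M$. The matrix $(A+H)^{-1}-\Gamma=(A+H)^{-1}(M-H)\Gamma$ is then entrywise nonnegative. We have shown that
\begin{equation}\label{eq:entry}
H\preceq M,\qquad C_{ij}\ge\Gamma_{ij}\quad\text{for all }i,j.
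\end{equation}
Finally, the covariance of $\nabla U(X)-C^{-1}X$ is positive semidefinite. By~\eqref{eq:ibp}, this is the Cram\'er--Rao inequality
\begin{equation}\label{eq:CR}
C^{-1}-A\preceq b\diag\bigl(\bbE\varphi'(X_i)\bigr).
\end{equation}
By~\eqref{eq:K}, \eqref{eq:entry} and $\varphi'\le1$, the right side is at most $D_+/T$.

\medskip\noindent{\bf Returning to the Original Variables:}
We have $C=\alpha^2\Sigma$, so $T(C^{-1}-A)=\frac{\sigma^2}2\Sigma^{-1}-L$. Multiplying~\eqref{eq:upper} and~\eqref{eq:CR} by $T$ gives~\eqref{eq:main}. Since $L\succeq0$, inversion yields
\begin{equation}\label{eq:sandwich}
\frac{\sigma^2}{2\sqrt\pi}R\preceq\frac{\sigma^2}2(L+D_+)^{-1}\preceq\Sigma\preceq\frac{\sigma^2}2(L+\tfrac12D)^{-1}\preceq\sigma^2R .
\end{equation}
Taking traces against $P$ gives~\eqref{eq:maintrace}. Theorem~\ref{thm:error} follows from~\eqref{eq:entry} and~\eqref{eq:sandwich}.

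\medskip\noindent{\bf The Constant $4/\pi$:}
Take $\varphi=\tanh$. Since $\int\varphi'=2$, we have $h(s)\sim\sqrt{2/(\pi s)}$ as $s\to\infty$. Let the weights of a fixed graph tend to zero. By dominated convergence $C\to vI$, where $v$ is the variance of the density proportional to $(\cosh x)^{-b}$. Fixed points of uniform contractions depend continuously on parameters, so $\Gamma\to sI$, where $bsh(s)=1$. Thus $\bbE\nor{\wt}^2/\cF\to v/s$. Now let $\sigma\to\infty$, so that $b\to0$. From $|x|-\log2\le\log\cosh x\le|x|$ we get $v\sim2/b^2$, while $s\sim\pi/(2b^2)$. The ratio tends to $4/\pi$. \qed

\medskip\noindent{\bf Remark on Signed Couplings:}
Only~\eqref{eq:entry} used the signs of the entries of $L$. For a general $L\succeq0$, take $r$ as in the lower bound. Then~\eqref{eq:K} and~\eqref{eq:CR} give $C^{-1}\preceq A+\sqrt{\pi r}\,M\preceq\sqrt{\pi r}\,\Gamma^{-1}$. Hence $r\le\sqrt{\pi r}$, so $r\le\pi$ and $C^{-1}-A\preceq\pi M$.

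\subsection{Asymptotic Exactness: Proof of Theorem~\ref{thm:exact}}
We improve the constant in~\eqref{eq:K}. Note that $\delta=\max_i(\Gamma M\Gamma)_{ii}/\Gamma_{ii}$. The matrix $B=\Gamma^{1/2}M\Gamma^{1/2}$ satisfies $0\preceq B\preceq I$, so $\delta\le1$ and $(I-B/2)^{-1}\preceq I+B$. By~\eqref{eq:upper},
\[
C\preceq\Gamma^{1/2}(I-B/2)^{-1}\Gamma^{1/2}\preceq\Gamma+\Gamma M\Gamma ,
\]
and hence $C_{ii}\le(1+\delta)\Gamma_{ii}$.

Fix $i$, and put $y=\Gamma e_i/\Gamma_{ii}$ and $J=\scal y{\nabla U(X)}$. Since $y_i=1$, integration by parts gives $\bbE[JX_i]=1$ and $\bbE[J\varphi(X_i)]=\bbE\varphi'(X_i)$. By~\eqref{eq:ibp}, \eqref{eq:K} and~\eqref{eq:entry},
\[
\bbE J^2\le\scal y{(A+2M)y}\le\frac{1+\delta}{\Gamma_{ii}}\le\frac{1+3\delta}{C_{ii}}.
\]
Therefore $\bbE(J-X_i/C_{ii})^2=\bbE J^2-1/C_{ii}\le3\delta/C_{ii}$. Also $\bbE[X_i\varphi(X_i)]=\bbE[s_ih(s_i)]\le C_{ii}h(C_{ii})$. Cauchy--Schwarz and Lemma~\ref{lem:h}(c) now give
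\[
\bbE\varphi'(X_i)=\frac{\bbE[X_i\varphi(X_i)]}{C_{ii}}+\bbE\Bigl[\Bigl(J-\frac{X_i}{C_{ii}}\Bigr)\varphi(X_i)\Bigr]\le(1+\varepsilon)h(C_{ii}),\qquad\varepsilon=3\sqrt\delta .
\]
By~\eqref{eq:CR} and~\eqref{eq:entry}, $C^{-1}-A\preceq(1+\varepsilon)M$.

For the other side, apply Lemma~\ref{lem:key} with $K=1+\varepsilon$ and $\theta=(2\varepsilon)^{-1/2}$. Then $c=1-(\frac32+2\theta)^{-1}\in(0,1)$, and
\[
c^2\ge2c-1\ge1-1/\theta=1-\sqrt6\,\delta^{1/4}.
\]
Multiplying both matrix inequalities by $T$ completes the proof. \qed

\subsection{Noise Laws: Proof of Corollary~\ref{cor:laws}}
For $\tanh$ we have $h(s)\asymp(1+s)^{-1/2}$, because $h$ is positive and continuous on $[0,\infty)$ and $h(s)\sim\sqrt{2/(\pi s)}$. All three graphs are vertex-transitive. Put
\[
\Phi(m)=\frac{\sigma^2}{2n}\sum_{k\ge2}\frac1{\lambda_k+m},\qquad f=\frac{\cF}{n}=\Phi(g).
\]
By~\eqref{eq:scalar}, $g=h(s)$ with $s=f+\sigma^2/(2ng)$.

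We first remove the constant mode. Let $q=\max\{g,\lambda_-\}$. The term $k=2$ gives $f\ge\sigma^2/(4nq)$, so $f\le s\le3fq/g$. Lemma~\ref{lem:h}(a) then gives $g\le h(f)\le\sqrt{3qg}\le\sqrt3\,q$. Hence $\lambda_k+h(f)\asymp\lambda_k+g$ for all $k\ge2$, and $f\asymp\Phi(h(f))$.

The nonzero eigenvalues are $n\kappa$ for all-to-all coupling and $4\kappa\sin^2(\pi j/n)$, $0<j<n$, for the ring. They give, respectively,
\[
\Phi(m)\asymp\sigma^2\min\Bigl\{\frac1{n\kappa},\frac1m\Bigr\},\qquad
\Phi(m)\asymp\frac{\sigma^2}n\sum_{1\le j\le n/2}\frac1{\kappa j^2/n^2+m}\asymp\sigma^2\min\Bigl\{\frac n\kappa,\frac1{\sqrt{\kappa m}},\frac1m\Bigr\}.
\]
The three cases for the ring are $m\le\kappa/n^2$, $\kappa/n^2\le m\le\kappa$ and $m\ge\kappa$. So $f$ is comparable to a minimum of terms $\tau(1+f)^p$ with $p\in\{0,\frac14,\frac12\}$. The inequality $f\lesssim\tau(1+f)^p$ is equivalent to $f\lesssim\tau+\tau^{1/(1-p)}$, and likewise with both inequalities reversed. The first holds for every term and the reverse holds for the smallest. With Theorem~\ref{thm:main}, this proves the first two formulas.

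On the torus, $\frac1n\sum_k(\lambda_k+m)^{-1}$ and its derivative converge, locally uniformly in $m>0$, to
\[
Q(m)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{dk}{4-2\cos k_1-2\cos k_2+m}
\]
and its derivative. The maps in~\eqref{eq:scalar} are uniform contractions, so $g$ converges to the solution of $g=h(\sigma^2Q(g)/2)$, and $\delta$ converges to $-gQ'(g)/Q(g)$. Expanding the denominator at $k=0$ gives $Q(m)\sim\frac1{4\pi}\log\frac1m$ and $mQ'(m)=O(1)$ as $m\to0$.

Now let $\sigma\to\infty$. Since $g\le1$, we have $g\le h(\sigma^2Q(1)/2)\to0$, and so $\delta\to0$. The asymptotics of $h$ give $g^{-2}\sim\frac{\sigma^2}{16}\log\frac1g$, whence $1/g\sim\frac14\sigma\sqrt{\log\sigma}$. By Theorem~\ref{thm:exact}, the two quantities in the corollary are asymptotic to $\sigma^2Q(g)/2$ and $\sigma^2/(2g)$, which are the stated values. \qed

\subsection{Variance and Rate: Proof of Theorem~\ref{thm:rate}}
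Conditioning on $\omega$ and applying Jensen's inequality,
\[
\var\bigl(\nor{PX}^2\bigr)\ge\bbE\var\bigl(\nor{PX}^2\mid\omega\bigr)=2\,\bbE\tr[(PGP)^2]\ge2\tr[(PCP)^2].
\]
In the other direction, apply~\eqref{eq:KLS} to $\nor{P\,\cdot\,}^2$. In the original variables these bounds read
\[
2\tr[(P\Sigma P)^2]\le\var\bigl(\nor{\wt}^2\bigr)\le4\Psi_n\tr[(P\Sigma P)^2].
\]
The map $B\mapsto\tr B^2$ is monotone on positive semidefinite matrices, so~\eqref{eq:sandwich} gives the variance estimates.

The spectral gap is $\gamma=\inf_f\frac{\sigma^2}2\bbE\nor{\nabla f}^2/\var f$. Inequality~\eqref{eq:KLS} and linear test functions give
\[
\frac{\sigma^2}{2\Psi_n\nor\Sigma}\le\gamma\le\frac{\sigma^2}{2\nor\Sigma},
\]
where $\nor\Sigma$ is the operator norm. By~\eqref{eq:sandwich}, $\nor\Sigma\le\sigma^2/\lambda_*$. The matrix $R$ is entrywise nonnegative, so it has a nonnegative top eigenvector. Testing the entrywise bound of Theorem~\ref{thm:error} on this vector gives $\nor\Sigma\ge\sigma^2/(2\lambda_*)$. The bounds on $\gamma$ follow.

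Let $\mathcal S_t$ be the transition semigroup of~\eqref{eq:sde}. The drift is minus the gradient of a smooth convex function, so the Harnack inequality of \citet{Wang} applies:
\[
(\mathcal S_\tau|F|(x))^2\le\mathcal S_\tau(F^2)(y)\,\exp\bigl(\nor{x-y}^2/(\sigma^2\tau)\bigr)\qquad\text{for all }x,y\in\bbR^n,\ \tau>0 .
\]
Take $x=\bw(0)$, divide by the exponential, and average $y$ over the steady state. The mean of $\nor{x-y}^2$ is at most $\ell^2$ by Theorem~\ref{thm:error}, so Jensen's inequality gives
\[
|\mathcal S_\tau F(x)|\le e^{\ell^2/(2\sigma^2\tau)}\nor F_{L^2}.
\]
Choose $\tau=t_0$, for which the exponent equals $\gamma t_0$. Choose $F=\mathcal S_{t-t_0}(f-\bbE f)$, whose $L^2$ norm is at most $e^{-\gamma(t-t_0)}\sqrt{\var f}$. This proves~\eqref{eq:transient}. \qed

\end{document}
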